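\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Counting polarized and coherent equilibria of a binary\\ mean field game by separation of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the mean field game of Dai Pra, Sartori and Tolotti, in which agents with a binary state are rewarded at time $T$ for agreeing both with the majority and with a private field $\pm\e$. We give a short proof of their phase diagram, for all values of the parameters, and amend its statement in a few boundary cases. The hardest part of the original proof concerns unpolarized equilibria and relies on computer algebra. We observe that for these equilibria the consistency equation, once divided by the unknown, separates variables. Their fold times are then roots of the cubic $(1+\e T)^3=\kappa T$, where $\kappa$ depends only on the initial mean, and the ordering of the corresponding thresholds in $\e$ is a single chain of inequalities. Every step can be checked by hand.

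\bigskip
\noindent\textbf{Keywords}: Mean field games; Multiple equilibria; Phase diagram; Random field

\medskip
\noindent\textbf{MSC Classification}: 91A16
\end{abstract}

\section{Introduction}

This paper deals with a population of agents, each holding an opinion $x\in\{-1,1\}$ that she can change at a quadratic cost. At a final time $T$ she collects two rewards:
\begin{itemize}
\item a social one, for agreeing with the mean opinion $m$ of the population;
\item a private one, for agreeing with her own fixed type $y\in\{-\e,\e\}$.
\end{itemize}
With infinitely many agents this is a mean field game in the sense of \cite{LL,HMC}. Its equilibria are \emph{polarized} when $|m|>\e$, and \emph{coherent} when $m$ has the sign of the initial mean $m_0$. The problem is to count the equilibria of each kind.

Two-state games with several equilibria are studied in \cite{BZ,CDFP,HL}. In particular, for $\e=0$ the count reduces to a cubic equation in $m$ \cite[Proposition 2]{CDFP}. The model with $\e>0$ is due to Dai Pra, Sartori and Tolotti \cite{DST}. Their main theorem, which consists of their Propositions 3.1--3.4, is the complete phase diagram.\footnote{Numbering and all comparisons refer to the arXiv version of \cite{DST}; we have not checked them against the journal text.} We know of no other proof of it. Most of their work goes into the unpolarized coherent equilibria, which can disappear and later reappear as $T$ grows. They eliminate $m$ from the tangency conditions and obtain, with a symbolic calculator, an auxiliary function involving fractional powers. They then estimate its first and second derivatives. Separate arguments deal with the case $\e\le m_0$ and with the incoherent equilibria.

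Our proof replaces all these arguments by one identity. For $0<m\le\e$ the consistency equation is equivalent to
\[
h(z)=\frac{(1+\e T)^3}{T},\qquad z=\frac{Tm}{1+\e T},
\]
where $h$ depends on neither $\e$ nor $T$. The function $h$ is convex if the initial mean is positive, and increasing otherwise. So we only have to intersect one fixed graph with a horizontal line. As $T$ grows the line first falls and then rises, which explains why equilibria disappear and come back.

The variable $z$ already occurs in \cite{DST}, where it serves to check convexity. The additional step here is to divide by $m$, as one classically does with the Curie--Weiss equation $m=\tanh(\beta m)$. For polarized equilibria we keep the plan of \cite{DST}, which uses concavity in $m$, monotonicity in $T$ and the slope at $m=\e$. We shorten it by treating both signs at once, and by writing the equation so that the first two properties need no computation.

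Section \ref{sec:model} recalls the game. Section \ref{sec:eq} states the phase diagram and compares the statement with that of \cite{DST}. Section \ref{sec:concl} concludes, and the proofs are in the Appendix.

\section{The binary game in continuous time}\label{sec:model}

The material of this section comes from \cite{CDFP,DST} and is included for completeness.

\subsection{The mean field game}

Fix $\e>0$ and $T>0$. A representative player has a type $y$, uniformly distributed on $\{-\e,\e\}$, and an independent initial state $x(0)\in\{-1,1\}$ with mean $m_0$. She chooses the rate $u(t,x,y)\ge0$, measurable and integrable in $t$, at which her state flips. For a given number $m$ she minimizes
\[
\E\left[\frac12\int_0^T u^2(t,x(t),y)\,dt-x(T)(m+y)\right].
\]
We call $m$ an \emph{equilibrium} if $\E[x(T)]=m$ under the optimal control.

\subsection{Solving the control problem}

Write $m+y=\rho\lambda$, with $\rho\in\{-1,1\}$ and $\lambda\ge0$. The Hamilton--Jacobi--Bellman equation is
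\[
\partial_t v(t,x)+\min_{u\ge0}\Big\{u\,[v(t,-x)-v(t,x)]+\tfrac12u^2\Big\}=0,\qquad v(T,x)=-x\rho\lambda .
\]
The function $\alpha(t)=2\lambda/(1+\lambda(T-t))$ satisfies $\alpha'=\alpha^2/2$ and $\alpha(T)=2\lambda$. Hence the solution is $v(t,\rho)=-\lambda$, $v(t,-\rho)=-\lambda+\alpha(t)$. An optimal player never leaves $\rho$, and she leaves $-\rho$ at rate $\alpha(t)$. Since $\exp(-\int_0^T\alpha)=(1+\lambda T)^{-2}$, we get
\begin{equation}\label{mean}
\E[x(T)\mid y]=\rho\left[1-\frac{1-\rho m_0}{(1+\lambda T)^2}\right].
\end{equation}

\section{Equilibria and their phase diagram}\label{sec:eq}

The game is invariant under $(m,m_0)\mapsto(-m,-m_0)$, so we take $0\le m_0\le1$. By the same symmetry, negative equilibria correspond to positive equilibria for the initial mean $-m_0$. We therefore consider a general initial mean $\mu\in[-1,1]$ and put
\[
p=\frac{1+\mu}2,\qquad q=\frac{1-\mu}2 .
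\]
Equilibria are the zeros of $F(m,T):=\E[x(T)]-m$. Averaging \eqref{mean} over $y$ gives
\begin{align}
F(m,T)&=1-m-\frac{q}{(1+T(m-\e))^2}-\frac{q}{(1+T(m+\e))^2}, && m\ge\e,\label{pol}\\
F(m,T)&=\frac{p}{(1+T(\e-m))^2}-\frac{q}{(1+T(\e+m))^2}-m, && 0\le m\le\e.\label{unpol}
\end{align}
Coherent equilibria are obtained with $\mu=m_0$, and incoherent ones with $\mu=-m_0$.

We say that $T$ is a \emph{fold time} for an open interval if the graph of $F(\cdot,T)$ is tangent to the horizontal axis there, that is, if $F=\partial_mF=0$ at some point of the interval. For $(\e,\mu)\ne(1,1)$ let
\[
T^*(\e,\mu)=\begin{cases}
0 & \text{if } \e\le\mu,\\[2pt]
\dfrac1{2\e}\left(\sqrt{\dfrac{1-\mu}{1+\mu-2\e}}-1\right) & \text{if } \mu<\e<\frac{1+\mu}2,\\[10pt]
+\infty & \text{if } \e\ge\frac{1+\mu}2 .
\end{cases}
\]
In each of the next four propositions, $n$ is the number of equilibria in the range named in the title. There are no polarized equilibria if $\e\ge1$.

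\begin{proposition}[Polarized coherent equilibria: $\e<m\le1$]\label{p1}
Let $0\le m_0\le1$ and $0<\e<1$, and write $T^*=T^*(\e,m_0)$.
\begin{itemize}
\item[(i)] If $\e\le m_0$, then $n=1$ for every $T$, and the equilibrium tends to $1$ as $T\to\infty$.
\item[(ii)] If $\e\ge\frac{1+m_0}2$, then $(\e,1)$ has exactly one fold time $T_c^{(1)}=T_c^{(1)}(\e,m_0)$. We have $n=0,1,2$ for $T<T_c^{(1)}$, $T=T_c^{(1)}$, $T>T_c^{(1)}$, respectively.
\item[(iii)] Let $m_0<\e<\frac{1+m_0}2$. If $m_0>0$, the right derivative $\partial_m^+F(\e,T^*)$ vanishes for exactly one value $\e_*^{(1)}$ of $\e$ in this range. If $m_0=0$ it never vanishes, and we set $\e_*^{(1)}=0$.
\begin{itemize}
\item[(a)] If $\e\le\e_*^{(1)}$, then $n=0$ for $T\le T^*$ and $n=1$ for $T>T^*$.
\item[(b)] If $\e>\e_*^{(1)}$, then $(\e,1)$ has exactly one fold time $T_c^{(1)}$, and $T_c^{(1)}<T^*$. We have $n=0$ for $T<T_c^{(1)}$, $n=2$ for $T_c^{(1)}<T<T^*$, and $n=1$ for $T=T_c^{(1)}$ or $T\ge T^*$.
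\end{itemize}
\end{itemize}
For $m_0<1$, the time $T_c^{(1)}$ is continuous in $\e\in(\e_*^{(1)},1)$. If also $m_0>0$, it tends to $T^*(\e_*^{(1)},m_0)$ as $\e\downarrow\e_*^{(1)}$.
\end{proposition}

\begin{proposition}[Polarized incoherent equilibria: $-1\le m<-\e$]\label{p2}
Let $0\le m_0\le1$ and $0<\e<1$, and write $T^*=T^*(\e,-m_0)$. The interval $(-1,-\e)$ has exactly one fold time $T_c^{(1)}=T_c^{(1)}(\e,-m_0)$. We have $n=0$ for $T<T_c^{(1)}$ and $n=1$ for $T=T_c^{(1)}$.
\begin{itemize}
\item[(i)] If $\e\ge\frac{1-m_0}2$, then $n=2$ for all $T>T_c^{(1)}$.
\item[(ii)] If $\e<\frac{1-m_0}2$, then $T_c^{(1)}<T^*$. We have $n=2$ for $T_c^{(1)}<T<T^*$ and $n=1$ for $T\ge T^*$.
\end{itemize}
\end{proposition}

The unpolarized coherent equilibria are governed by
\begin{equation}\label{h}
h(z)=\frac{m_0}{z(1-z)^2}+\frac{2(1-m_0)}{(1-z^2)^2},\qquad 0<z<1.
\end{equation}
This is $m_0/z$ plus a power series with nonnegative coefficients. For $m_0>0$ it is therefore strictly convex, and it tends to $+\infty$ at both ends. Let $z_0$ be its minimum point and $\kappa=h(z_0)$. For $m_0=0$ it is strictly increasing, and we put $z_0=0$ and $\kappa=h(0^+)=2$. Define
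\[
\e_*^{(2)}=\kappa z_0(1-z_0)^2,\qquad \e_*^{(3)}=\frac{4\kappa}{27}.
\]
The cubic
\begin{equation}\label{cubic}
(1+\e T)^3=\kappa T
\end{equation}
has positive roots exactly when $\e\le\e_*^{(3)}$ (see Fact 2 in the Appendix). We denote them by $T_-\le T_+$.

\begin{proposition}[Unpolarized coherent equilibria: $0<m\le\e$]\label{p3}
Write $T^*=T^*(\e,m_0)$. In (i)--(iii) let $0<m_0\le1$ and $(\e,m_0)\ne(1,1)$. Then $m=\e$ is an equilibrium if and only if $T=T^*$.
\begin{itemize}
\item[(i)] If $\e\le m_0$, the only fold time for $(0,\e)$ is $T_+$. We have $n=0,1,2$ for $T<T_+$, $T=T_+$, $T>T_+$, respectively.
\item[(ii)] If $\e\ge\frac{1+m_0}2$, then $n=1$ for every $T$, and the equilibrium tends to $0$ as $T\to\infty$.
\item[(iii)] Let $m_0<\e<\frac{1+m_0}2$. Then $m_0<\e_*^{(2)}<\e_*^{(3)}<\frac{1+m_0}2$. For $T<T^*$ we have $n=1$. For $T=T^*$ we have $n=1$ if $\e\le\e_*^{(2)}$ and $n=2$ otherwise. For $T>T^*$ there are three cases.
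\begin{itemize}
\item[(a)] If $\e\le\e_*^{(2)}$, the only fold time for $(0,\e)$ is $T_+$, and $T^*<T_+$. We have $n=0,1,2$ for $T<T_+$, $T=T_+$, $T>T_+$, respectively.
\item[(b)] If $\e_*^{(2)}<\e<\e_*^{(3)}$, the fold times for $(0,\e)$ are $T_-$ and $T_+$, and $T^*<T_-<T_+$. We have $n=0$ for $T_-<T<T_+$, $n=1$ for $T=T_\pm$, and $n=2$ otherwise.
\item[(c)] If $\e\ge\e_*^{(3)}$, then $n=2$, except that $n=1$ when $\e=\e_*^{(3)}$ and $T=\frac1{2\e}$.
\end{itemize}
\item[(iv)] If $m_0=0$, then $\e_*^{(2)}=0$, $\e_*^{(3)}=\frac8{27}$, and $m=0$ is always an equilibrium. We have $n=1$ if $T\ge T^*$ and $(1+\e T)^3>2T$, and $n=0$ otherwise. For $\e\le\frac8{27}$ we have $T^*<T_-$, and at the times $T_\pm$ there is a tangency at $m=0$.
\item[(v)] If $m_0=\e=1$, then $m=1$ is always an equilibrium. We have $n=1$ for $T\le\frac12$ and $n=2$ for $T>\frac12$.
\end{itemize}
\end{proposition}

\begin{proposition}[Unpolarized incoherent equilibria: $-\e\le m<0$]\label{p4}
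Let $0<m_0\le1$ and write $T^*=T^*(\e,-m_0)$.
\begin{itemize}
\item[(i)] If $\e\ge\frac{1-m_0}2$, then $n=0$ for every $T$.
\item[(ii)] If $\e<\frac{1-m_0}2$, then $n=0$ for $T<T^*$ and $n=1$ for $T\ge T^*$. The equilibrium is $-\e$ if and only if $T=T^*$.
\end{itemize}
For $m_0=0$ the count is instead that of Proposition \ref{p3}(iv), by symmetry.
\end{proposition}

In \cite{DST} the thresholds $\e_*^{(2)}$ and $\e_*^{(3)}$ are defined implicitly, through the function
\begin{equation}\label{V}
V(s,\e)=2ar+\tfrac38m_0r^2k+\e a^2\big(\tfrac32r^2k^2-a^2\big),\qquad
r=\sqrt s,\quad a=1+r,\quad k=\Big(\frac{2m_0}{\e s}\Big)^{1/3}.
\end{equation}
The four propositions above do not need $V$. The next one shows that the two definitions agree, and it gives formulas for the thresholds.

\begin{proposition}[The thresholds]\label{p5}
Let $0<m_0<1$. Then $z_0$ is the only positive root of $P(z)=8z^3+m_0(3z^4+6z^2-1)$, and
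\[
\kappa=\frac{m_0}{4z_0^3},\qquad \e_*^{(2)}=\frac{m_0(1-z_0)^2}{4z_0^2},\qquad \e_*^{(3)}=\frac{m_0}{27z_0^3}.
\]
The only $\e>0$ with $V(\frac{m_0}{4\e},\e)=0$ is $\e_*^{(2)}$. The only $\e>0$ for which $V=\partial_sV=0$ at some $s>0$ is $\e_*^{(3)}$, and then $s=\frac14$. This last statement also holds for $m_0=0$.
\end{proposition}

For example, the phase diagram drawn in \cite{DST} has $m_0=\frac14$. There $z_0\approx0.262$, $\e_*^{(2)}\approx0.497$ and $\e_*^{(3)}\approx0.516$.

\medskip
Propositions \ref{p1}--\ref{p4} are the propositions with the same numbers in \cite{DST}. The time called $T_c^{(2)}$ there is our $T_+$ in Proposition \ref{p3}(i) and (iii)(a), while in (iii)(b) the pair $(T_c^{(2)},T_c^{(3)})$ is $(T_-,T_+)$. We depart from the original statement only where it needs correction.
\begin{itemize}
\item The assumption $\e<1$ in the polarized case is made explicit. The cases $m_0=0$ and $m_0=\e=1$ are stated separately, because the general statements fail there. For instance, $m_0=0$, $\e=\frac14$, $T=2$ gives $T>T^*$ but no equilibrium in $[-\e,0)$.
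\item In Proposition 3.3(iii) of \cite{DST} the count at $T=T^*$ is given as one, whereas it is two when $\e>\e_*^{(2)}$. The exceptional point in (c) is not mentioned there. In (a) and (b) two different counts are listed at $T=T_c^{(2)}$, and the correct count is one.
\item The formula for $V$ printed in \cite{DST} has $k$ in place of $k^2$. This is a misprint. In their proof $V$ is defined as the $u$-derivative of $m_0(a^2+r^2u^2)+2aru-\e u(a^2-r^2u^2)^2$ at $u=k/2$, and this derivative is \eqref{V}.
\end{itemize}

\section{Conclusions}\label{sec:concl}

The unpolarized part of the phase diagram comes from comparing a function of the rescaled mean $z$ with the level $(1+\e T)^3/T$. This level is lowest at $T=\frac1{2\e}$. Hence the window $(T_-,T_+)$ of Proposition \ref{p3}(iii)(b), in which the unpolarized coherent equilibria are temporarily lost, always contains $\frac1{2\e}$. It shrinks to that point as $\e\uparrow\e_*^{(3)}$. We have not addressed the selection of an equilibrium by the $N$-player game, which \cite{DST} investigates numerically.

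\appendix
\section{Proofs of the results}

Throughout, $T^*=T^*(\e,\mu)$.

\medskip
\noindent\textbf{Fact 1.} If $(\e,\mu)\ne(1,1)$, then $F(\e,T)$ has the sign of $T-T^*$ for all $T>0$.

\smallskip
\noindent\emph{Proof.} We have $F(\e,T)=p-\e-q(1+2\e T)^{-2}$. For $\mu=1$ this equals $1-\e$. For $\mu<1$ it increases strictly from $\mu-\e$ to $p-\e$, and if $\mu<\e<p$ it vanishes at $T^*$.\qed

\subsection*{Proof of Propositions \ref{p1} and \ref{p2}: polarized equilibria}

We count the zeros of \eqref{pol} in $(\e,1]$ for $\mu=\pm m_0$. If $\mu=1$, then $F=1-m$ and the claim is clear. Let $\mu<1$, so that $q>0$. Reading \eqref{pol} term by term, we see that $F$ is strictly concave in $m\in[\e,1]$ and strictly increasing in $T$. Moreover,
\[
F(1,T)<0,\qquad F(m,0)=\mu-m,\qquad \lim_{T\to\infty}F(m,T)=1-m\quad\text{for } m>\e .
\]
For $T>T^*$ we have $F(\e,T)>0>F(1,T)$, so there is exactly one zero. It tends to $1$ as $T\to\infty$, because $F$ is eventually positive at each fixed $m\in(\e,1)$. This proves Proposition \ref{p1}(i).

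Now let $\e>\mu$. The function $\Phi(\e,T)=\max_{\e\le m\le1}F(m,T)$ is jointly continuous and strictly increasing in $T$. It is negative at $T=0$ and positive for large $T$. So it has a unique zero $T_c$, which depends continuously on $\e$, and $T_c\le T^*$ by Fact 1. For $T<T_c$ the function $F$ has no zero. A critical point of a concave function is a maximum, so only $T_c$ can be a fold time. There are two possibilities.
\begin{itemize}
\item[(A)] $T_c=T^*$. At this time the unique maximum point is $m=\e$, so there is no zero in $(\e,1]$.
\item[(B)] $T_c<T^*$. For $T<T^*$ the function $F$ is negative at both endpoints. Hence it has one zero, a tangency, at $T=T_c$, and two zeros for $T_c<T<T^*$. If $T^*$ is finite, then at $T=T^*$ it vanishes at $\e$ and has a positive maximum, so it has one zero in $(\e,1]$.
\end{itemize}
If $\e\ge p$, then $T^*=\infty$ and (B) holds. If $\mu<\e<p$, concavity shows that (B) holds exactly when $\partial_m^+F(\e,T^*)>0$. Put $\eta=1+2\e T^*>1$, so that $\e=1-q-q\eta^{-2}$. Then
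\[
\e\,\partial_m^+F(\e,T^*)=q(\eta-1)(1+\eta^{-3})-\e=q\,g(\eta)-1,\qquad g(\eta)=\eta+2\eta^{-2}-\eta^{-3}.
\]
Since $\eta^4g'(\eta)=\eta^4-4\eta+3>0$ for $\eta>1$, the expression $qg(\eta)-1$ increases strictly from $2q-1=-\mu$ to $+\infty$ as $\eta$ runs over $(1,\infty)$.

If $\mu\le0$ this expression is always positive, so (B) holds. This gives Proposition \ref{p2} and the case $m_0=0$ of Proposition \ref{p1}. If $\mu>0$, then $\eta$ increases from $1$ to $\infty$ as $\e$ runs over $(\mu,p)$. So the expression vanishes at a single value $\e_*^{(1)}$, with (A) for $\e\le\e_*^{(1)}$ and (B) for $\e>\e_*^{(1)}$. The last two claims of Proposition \ref{p1} follow from the continuity of $T_c$.\qed

\subsection*{Proof of Proposition \ref{p3}: unpolarized coherent equilibria}

For any $\mu\in[-1,1]$ set
\[
z=\frac{Tm}{1+\e T},\qquad w=\frac{\e T}{1+\e T},\qquad L=\frac{(1+\e T)^3}{T},\qquad
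h_\mu(z)=\frac1z\left[\frac p{(1-z)^2}-\frac q{(1+z)^2}\right].
\]
The range $0<m\le\e$ becomes $0<z\le w$. Since $1+T(\e\pm m)=(1+\e T)(1\pm z)$, formula \eqref{unpol} reads
\begin{equation}\label{key}
F(m,T)=\frac mL\,\big(h_\mu(z)-L\big).
\end{equation}
So we must count the solutions of $h_\mu(z)=L$ in $(0,w]$. By Fact 1,
\begin{equation}\label{end}
h_\mu(w)-L\ \text{ has the sign of }\ T-T^*.
\end{equation}
The function $h_\mu$ is affine in $\mu$, with
\begin{equation}\label{three}
h_1(z)=\frac1{z(1-z)^2},\qquad h_0(z)=\frac2{(1-z^2)^2},\qquad h_{-1}(z)=-\frac1{z(1+z)^2}.
\end{equation}
In the rest of this proof $\mu=m_0$, and $h_\mu$ is the function $h$ of \eqref{h}. Put
\[
c(z)=z(1-z)^2,\qquad b(z)=c(z)h(z)=p-q\Big(\frac{1-z}{1+z}\Big)^2 .
\]
The function $c$ increases on $[0,\frac13]$ from $0$ to $\frac4{27}$, and decreases back to $0$ on $[\frac13,1]$. If $m_0<1$, then $b'>0$ on $[0,1)$. The variable $w$ increases from $0$ to $1$ with $T$, and $L=\e/c(w)$. This gives the following.

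\medskip
\noindent\textbf{Fact 2.} As $T$ grows, $L$ decreases strictly from $+\infty$ to $\frac{27}4\e$, which it reaches at $w=\frac13$, that is, at $T=\frac1{2\e}$. It then increases strictly to $+\infty$. Hence $L>\kappa$ for all $T$ if $\e>\e_*^{(3)}$. Otherwise $L=\kappa$ at times $T_-\le\frac1{2\e}\le T_+$, which coincide only if $\e=\e_*^{(3)}$. In that case $L<\kappa$ on $(T_-,T_+)$ and $L>\kappa$ outside $[T_-,T_+]$, and the same holds when $\e<\e_*^{(3)}$.

\begin{lemma}\label{chain}
If $0<m_0<1$, then $z_0<\frac13$ and
\[
m_0<\e_*^{(2)}=b(z_0)<\e_*^{(3)}<b(\tfrac13)<\tfrac{1+m_0}2 .
\]
If $m_0=1$, then $z_0=\frac13$ and $\e_*^{(2)}=\e_*^{(3)}=1$.
\end{lemma}

\begin{proof}
If $m_0=1$, then $h=1/c$. If $0<m_0<1$, then $h'=(b'c-bc')/c^2>0$ on $[\frac13,1)$, so $z_0<\frac13$. Therefore
\[
b(0)<b(z_0)=\kappa\,c(z_0)<\kappa\,c(\tfrac13)<h(\tfrac13)\,c(\tfrac13)=b(\tfrac13)<b(1).\qedhere
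\]
\end{proof}

Let $m_0>0$ and $(\e,m_0)\ne(1,1)$. The claim about $m=\e$ is Fact 1. The function $h$ decreases strictly from $+\infty$ to $\kappa$ on $(0,z_0]$ and increases strictly afterwards. With \eqref{end}, this gives the whole count.
\begin{itemize}
\item[(C1)] If $T<T^*$, then $n=1$.
\item[(C2)] If $T=T^*$, then $z=w$ is a solution, and there is a second one exactly when $w>z_0$.
\item[(C3)] If $T>T^*$ and $w\le z_0$, then $n=0$. If $T>T^*$ and $w>z_0$, then $n=0,1,2$ for $L<\kappa$, $L=\kappa$, $L>\kappa$, respectively.
\end{itemize}
By \eqref{key}, a tangency means $h(z)=L$ and $h'(z)=0$. So $T$ is a fold time for $(0,\e)$ exactly when $L=\kappa$ and $w>z_0$.

It remains to put the relevant times in order. Let $w_\pm$ and $w^*$ be the values of $w$ at $T_\pm$ and $T^*$. When $m_0<\e<p$, \eqref{end} gives $h(w^*)=\e/c(w^*)$, that is, $b(w^*)=\e$. Thus $w^*>z_0$ if and only if $\e>\e_*^{(2)}$. Together with (C1) and (C2), this proves (iii) for $T\le T^*$.

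\smallskip
\emph{Case $\e\ge p$.} Here $T^*=\infty$ and (C1) applies. We have $F(0,T)>0$, while $F(m,T)\to-m$ as $T\to\infty$ for each fixed $m\in(0,\e)$. So the equilibrium tends to $0$, which proves (ii).

\smallskip
\emph{Case $\e\le\e_*^{(2)}$.} By Lemma \ref{chain} this includes $\e\le m_0$, and $\e<\e_*^{(3)}$. From $\kappa c(z_0)\ge\e$ we get
\[
w_-\le z_0\le\tfrac13<w_+ .
\]
So $T_+$ is the only fold time. At that time $h(w_+)>\kappa=L$, whence $T^*<T_+$ by \eqref{end}. For $T^*<T<T_+$ we have either $w\le z_0$ or $L<\kappa$. For $T\ge T_+$ we have $w>z_0$. Now (C3) and Fact 2 give (i) and (iii)(a).

\smallskip
\emph{Case $\e_*^{(2)}<\e<p$.} For $T>T^*$ we have $w>w^*>z_0$, so the sign of $L-\kappa$ alone determines $n$. Suppose $\e\le\e_*^{(3)}$. Then $b(w^*)=\e<b(\frac13)$, so $w^*<\frac13$. Also $L=h(w^*)>\kappa$ at time $T^*$. Hence $T^*<T_-$. Now (C3) and Fact 2 give (iii)(b) and (iii)(c).

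\smallskip
\emph{Degenerate cases.} If $m_0=0$, then $F(0,T)=0$ and $h$ increases strictly from $2$. So there is a solution in $(0,w]$, necessarily unique, exactly when $2<L\le h(w)$. Since $\frac8{27}<\frac38=b(\frac13)$, the proof of $T^*<T_-$ just given still applies. Finally, $\partial_mF(0,T)=2/L-1$ by \eqref{key}. This proves (iv). If $m_0=\e=1$, then $h(w)=1/c(w)=L$ for every $T$. The conclusion of (C2) then holds at all times, with $z_0=\frac13$, which proves (v).\qed

\subsection*{Proof of Proposition \ref{p4}: unpolarized incoherent equilibria}

By \eqref{three}, the function $h_{-m_0}=m_0h_{-1}+(1-m_0)h_0$ increases strictly on $(0,1)$, starting from $-\infty$. So it takes the value $L$ on $(0,w]$ at most once, and it does so exactly when $h_{-m_0}(w)\ge L$. By \eqref{end} this means $T\ge T^*$, and the solution is $z=w$ exactly when $T=T^*$.\qed

\subsection*{Proof of Proposition \ref{p5}: the thresholds}

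From $h(z)=\dfrac{2z+m_0(1+z^2)}{z(1-z^2)^2}$ we get
\[
z^2(1-z^2)^3h'(z)=P(z)=(1-z^2)^2\big(4z^3h(z)-m_0\big).
\]
Since $P'>0$ on $(0,\infty)$, the only positive root of $P$ is $z_0$, and it is simple. The second equality gives $\kappa=m_0/(4z_0^3)$, and the formulas for $\e_*^{(2)}$ and $\e_*^{(3)}$ follow.

In \eqref{V} put $T=r/\e$ and $\zeta=rk/(2a)$. Then $L=\e a^3/r=m_0/(4\zeta^3)$, and
\[
V=ar\Big[2+\tfrac34m_0\zeta+L(6\zeta^2-1)\Big]=\frac{ar}{4\zeta^3}\,P(\zeta).
\]
Thus $V=0$ means $\zeta=z_0$, or equivalently $L=\kappa$. As the root is simple, $V=\partial_sV=0$ means $L=\kappa$ and $dL/dT=0$. This is the case exactly when $r=\frac12$ and $\e=\e_*^{(3)}$. For $m_0=0$ the same conclusion follows from $V=ar(2-L)$.

Finally, at $s=\frac{m_0}{4\e}$ we have $k=2$ and $\zeta=r/(1+r)$. So $V=0$ exactly when $r=z_0/(1-z_0)$, that is, when $\e=m_0/(4r^2)=\e_*^{(2)}$.\qed

\end{document}
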